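# On the Hölder Exponent of the Relative Value Function in Average Return Dynamic Programming under a Doeblin Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study dynamic programming with a Borel state space, a compact action space, a bounded continuous return and a weakly continuous transition law. Each stationary policy is assumed to satisfy a ν-step Doeblin condition of mass θ, with a minorizing measure that may depend on the policy. The average return optimality equation then has a bounded continuous solution, without any continuity in total variation. Suppose also that the return is Lipschitz in the state, and that the transition law is Lipschitz in the state for the Wasserstein distance, with constant L > 1. We prove that the solution is Hölder continuous with exponent 1/(1 + H log L), where H = (1 + θ^{1/3})³ν/θ. An example shows that H is asymptotically best possible as θ → 0, uniformly in ν and L. For θ < 1 we find the best exponent exactly when ν = 1 or there is only one action. A second example shows that the formula valid in these two cases fails for controlled systems when ν is large and θ is close to 1.

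KEY WORDS & PHRASES: *Dynamic programming, average return, Doeblin condition, weak continuity, relative value function, Hölder exponent.*

## 1. INTRODUCTION

Our model is a quadruple $(S,A,q,r)$. The state space $S$ is a Borel set in a complete separable metric space with metric $d$, and the action space $A$ is compact metric. Action $a$ in state $s$ earns the return $r(s,a)$, where $|r|\le M$, and moves the system to a state drawn from $q(\cdot|s,a)$. Write $F$ for the set of Borel maps from $S$ to $A$, and $f^{(\infty)}$ for the stationary policy given by $f\in F$. For an arbitrary policy $\pi$ and initial state $s$, let $g(\pi,s)$ be the upper limit of the expected return per period. The optimality equation for this criterion is

$$g+v(s)=\max_{a\in A}\Big\{r(s,a)+\int_S v(y)\,q(dy|s,a)\Big\},\qquad s\in S, \tag{1}$$

and $v$ is called the relative value function.

For locally compact $S$, TIJMS [11] obtained a bounded continuous solution of (1) from five assumptions. These are continuity of $r$ (A1), weak continuity of $q$ (A2), setwise continuity of $q$ in the action or compactness of $S$ (A3), continuity of $q$ in the state for the total variation distance (A4), and a $\nu$-step Doeblin condition of mass $\theta$ for every stationary policy (A5). His modulus of continuity for $v$ comes from A4, which typically fails when the motion has a deterministic component. We ask how much regularity is left without A4.

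It turns out that A1, A2 and A5 already give a continuous solution. To measure its regularity, let $r$ be Lipschitz in the state, and let $q$ be Lipschitz in the state for the Wasserstein distance with constant $L>1$. Put

$$\beta(H)=\frac1{1+H\log L}.$$

For $0<\theta<1$, let $H^*=H^*(\nu,\theta,L)$ be the infimum of the numbers $H>0$ such that $v$ is Hölder continuous with exponent $\beta(H)$ in every such model. Our main result is

$$H_0:=\frac{\nu}{\log(1/(1-\theta))}\ \le\ H^*\ \le\ H_1:=(1+\theta^{1/3})^3\,\frac{\nu}{\theta}. \tag{2}$$

The ratio $H_1/H_0$ is less than 9 for $\theta\le1/2$ and tends to 1 as $\theta\to0$. Thus $H^*\sim\nu/\theta$ as $\theta\to0$, uniformly in $\nu$ and $L$. The value $H_0$ is the exact answer for $\nu=1$, and also for models with one action. One might therefore expect that $H^*=H_0$ always. We disprove this for large $\nu$ and $\theta$ close to 1. So control can make $v$ rougher than it is for any Markov chain with the same $\nu$, $\theta$ and $L$. We do not determine the exact value of $H^*$ for $\nu\ge2$.

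Under weak continuity, FEINBERG, KASYANOV & ZADOIANCHUK [3] obtained an optimality inequality, and FEINBERG & LIANG [4] obtained (1) by assuming that the discounted relative values are equicontinuous. JAŚKIEWICZ & NOWAK [6] and VEGA-AMAYA [12] solved (1), also for unbounded returns, under a drift condition and a one-step minorization by a measure common to all actions. Lipschitz continuity of value functions is treated in HINDERER [5], and for the average criterion with $L<1$ in DEMIRCI, KARA & YÜKSEL [2]. Hölder estimates for discounted models are given in MARAN, METELLI & RESTELLI [8] and WANG, BLANCHET & GLYNN [13]. These rest on the discount factor, whereas our estimate is uniform in it.

The difficulty is that A5 restricts only stationary policies, while iteration of the right side of (1) produces products of different transition laws. In section 2 we overcome this by constructing one stationary policy from the Hahn decomposition of a signed measure. The upper bound in (2) is proved in section 3, and section 4 contains the examples.

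## 2. THE OPTIMALITY EQUATION UNDER WEAK CONTINUITY

For $f\in F$, let $q_f^n(\cdot|s)$ be the $n$-step transition law under $f^{(\infty)}$. We write $P_fu$ and $\mu P_f$ for the action of the one-step law on a function $u$ and on a signed measure $\mu$. The unit mass at $s$ is $\delta_s$. Let $B(S)$ be the space of bounded continuous functions on $S$, and put $\|u\|=\sup u-\inf u$ for bounded $u$. We keep the numbering of the assumptions in [11].

**A1.** The return $r$ is jointly continuous.

**A2.** The map $(s,a)\mapsto q(\cdot|s,a)$ is weakly continuous.

**A5.** For some integer $\nu\ge1$ and some $0<\theta\le1$, each $f\in F$ admits a probability measure $\phi_f$ with $q_f^\nu(\cdot|s)\ge\theta\phi_f$ for all $s\in S$.

This is A5 of [11] with $\theta=\rho\gamma$, after the measure used there is restricted to the set $C_f$ and normalized. It gives, for bounded Borel $u$,

$$\|P_f^nu\|\le(1-\theta)^{\lfloor n/\nu\rfloor}\|u\|,\qquad f\in F,\ n\ge0, \tag{3}$$

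where $0^0=1$. Sections 2 and 3 use no other consequence of A5. Their results therefore hold with $\nu=1$ under the scrambling condition A5′ of [11] as well. Put

$$\kappa(\lambda)=\sum_{n=0}^\infty\lambda^n(1-\theta)^{\lfloor n/\nu\rfloor},\qquad 0<\lambda\le1,$$

so that $\kappa(\lambda)\le\kappa(1)=\nu/\theta$.

**LEMMA 1.** *Suppose that A5 holds. Let $0<\lambda\le1$ and $f_1,f_2\in F$, and let $h,w$ be bounded Borel functions with*

$$w+\lambda P_{f_2}h\ \le\ h\ \le\ w+\lambda P_{f_1}h. \tag{4}$$

*Then $\|h\|\le\kappa(\lambda)\|w\|$.*

PROOF. First let $\lambda<1$, and fix $s,s'\in S$. On the Banach space of finite signed measures with the total variation norm, consider the map

$$\mu\ \mapsto\ \delta_s-\delta_{s'}+\lambda(\mu^+P_{f_1}-\mu^-P_{f_2}).$$

For real $x,y$ we have $|x^+-y^+|+|x^--y^-|=|x-y|$. Applying this to the densities of two signed measures with respect to a common dominating measure, we see that the map is a contraction of modulus $\lambda$. Let $\mu$ be its fixed point.

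Choose a Borel set $E$ with $\mu^+(S\setminus E)=\mu^-(E)=0$. Let $f\in F$ equal $f_1$ on $E$ and $f_2$ elsewhere. Then $\mu=\delta_s-\delta_{s'}+\lambda\mu P_f$, so $\mu=\sum_n\lambda^n(\delta_s-\delta_{s'})P_f^n$. By (3),

$$\int w\,d\mu\le\kappa(\lambda)\|w\|.$$

Now integrate the right inequality of (4) against $\mu^+$ and the left one against $\mu^-$. Subtraction gives

$$\int(h-w)\,d\mu\ \le\ \lambda\int h\,d(\mu P_f)\ =\ \int h\,d\mu-h(s)+h(s').$$

Hence $h(s)-h(s')\le\int w\,d\mu$, which proves the assertion for $\lambda<1$.

If (4) holds with $\lambda=1$, it holds for every $\lambda<1$ with $w$ replaced by $\lambda w+(1-\lambda)h$. Apply the first part and let $\lambda\to1$. □

Assume A1 and A2. For $0<\alpha\le1$ and $u\in B(S)$, put

$$T_\alpha u(s)=\max_{a\in A}\Big\{r(s,a)+\alpha\int_S u(y)\,q(dy|s,a)\Big\}.$$

The expression in braces is jointly continuous and $A$ is compact. Therefore $T_\alpha u\in B(S)$, and some $f_u\in F$ attains the maximum at every state (cf. MAITRA [7]). Consequently

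$$\alpha P_{f_{u'}}(u-u')\ \le\ T_\alpha u-T_\alpha u'\ \le\ \alpha P_{f_u}(u-u'). \tag{5}$$

Lemma 1 requires the same function $h$ on both sides, so we replace $T_\alpha$ by an implicit step. For $0<\lambda<1$ and $w\in B(S)$, let $Jw$ be the solution $u\in B(S)$ of

$$u=\lambda T_\alpha u+(1-\lambda)w. \tag{6}$$

It exists and is unique, since the right side is a contraction in $u$ for the supremum norm. The map $J$ is the nonlinear resolvent familiar from CRANDALL & LIGGETT [1].

**LEMMA 2.** *Suppose that A1, A2 and A5 hold. Then $\|Jw-Jw'\|\le c\|w-w'\|$ for all $w,w'\in B(S)$, where*

$$c=(1-\lambda)\kappa(\lambda)=\Big(1+\frac{\theta}{\lambda^{-\nu}-1}\Big)^{-1}<1.$$

PROOF. By (5) and (6), the function $h=Jw-Jw'$ satisfies (4) with $\lambda\alpha$ in place of $\lambda$ and $(1-\lambda)(w-w')$ in place of $w$. Use Lemma 1 and $\kappa(\lambda\alpha)\le\kappa(\lambda)$. Summing the series in blocks of length $\nu$ gives $(1-\lambda)\kappa(\lambda)=(1-\lambda^\nu)/(1-(1-\theta)\lambda^\nu)$, which is the stated value. □

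Fix a state $s^*$. For $\alpha<1$, the fixed point $V_\alpha$ of $T_\alpha$ is the optimal discounted return, and we put $v_\alpha=V_\alpha-V_\alpha(s^*)$.

**THEOREM 1.** *Suppose that A1, A2 and A5 hold.*

*(a) Equation (1) has exactly one solution $(g,v)$ with $v\in B(S)$ and $v(s^*)=0$. If $f\in F$ attains the maximum in (1), then $f^{(\infty)}$ is average return optimal with average return $g$.*

*(b) Put $v_1=v$. For $\alpha,\alpha'\in(0,1]$,*

$$\|v_\alpha\|\le2M\nu/\theta,\qquad\|v_\alpha-v_{\alpha'}\|\le2M(\nu/\theta)^2|\alpha-\alpha'|.$$

*In particular, the family $\{v_\alpha\}$ is bounded and equicontinuous.*

PROOF. The space $B(S)$ modulo constants is complete for $\|\cdot\|$. By Lemma 2 with $\alpha=1$, there are $v\in B(S)$ with $v(s^*)=0$ and a constant $c'$ such that $Jv=v+c'$. Substitution in (6) gives $T_1v=v+(1-\lambda)c'/\lambda$, which is (1). The optimality of $f^{(\infty)}$ follows by summing (1) along the process, as in ROSS [9].

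For each $\alpha\in(0,1]$ the function $T_\alpha v_\alpha-v_\alpha$ is constant. Hence, for $u\in B(S)$, the function $h=u-v_\alpha$ differs by a constant from $(u-T_\alpha u)+(T_\alpha u-T_\alpha v_\alpha)$. By (5) and Lemma 1,

$$\|u-v_\alpha\|\le(\nu/\theta)\,\|T_\alpha u-u\|. \tag{7}$$

For $\alpha=1$ this gives the uniqueness in (a). The choice $u=0$ gives the first bound in (b). The choice $u=v_{\alpha'}$ gives the second, because $\|T_\alpha u-T_{\alpha'}u\|\le|\alpha-\alpha'|\,\|u\|$. All $v_\alpha$ vanish at $s^*$, so they form a totally bounded subset of $B(S)$ for the supremum norm. Such a set is equicontinuous. □

Thus Lemma 2 and Theorem 2 of [11] remain true without A3, A4 and local compactness. Inequalities of the form (7) are studied under the name of Bellman sharpness by ZUREK & CHEN [14], who use them to analyse restarted Halpern iteration. We work with $J$ because the explicit modulus in Lemma 2 leads to the correct leading constant in (2).

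## 3. HÖLDER CONTINUITY OF THE RELATIVE VALUE FUNCTION

For probability measures $\mu,\mu'$ on $S$, let $W(\mu,\mu')$ be the infimum of $E\,d(X,X')$ over random pairs with marginals $\mu$ and $\mu'$. For $0<\sigma\le1$, put

$$[u]_\sigma=\sup_{s\ne s'}\frac{|u(s)-u(s')|}{d(s,s')^\sigma}.$$

Note that $[u]_{\sigma'}\le\max([u]_\sigma,\|u\|)$ for $\sigma'\le\sigma$. If $u$ is bounded and $[u]_\sigma<\infty$, Jensen's inequality gives

$$\Big|\int u\,d\mu-\int u\,d\mu'\Big|\le[u]_\sigma\,W(\mu,\mu')^\sigma. \tag{8}$$

We add the following assumption.

**A6.** There are constants $K$ and $L>1$ such that, for all $s,s'\in S$ and $a\in A$,

$$|r(s,a)-r(s',a)|\le K\,d(s,s'),\qquad W\big(q(\cdot|s,a),q(\cdot|s',a)\big)\le L\,d(s,s').$$

The next lemma is the classical argument for the Hölder continuity of Weierstrass series.

**LEMMA 3.** *Let $v\in B(S)$, $0<\sigma\le1$, $0<c<1<b$ and $b_0\ge0$. Suppose that a map $\Phi:B(S)\to B(S)$ satisfies*

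$$\|\Phi w-v\|\le c\|w-v\|,\qquad[\Phi w]_\sigma\le b[w]_\sigma+b_0$$

*for all $w$. Then $[v]_\beta\le c^{-1}\{\|v\|+b_0/(b-1)\}$, where*

$$\frac1\beta=\frac1\sigma\Big(1+\frac{\log b}{\log(1/c)}\Big).$$

PROOF. The function $w_n=\Phi^n0$ satisfies $\|w_n-v\|\le c^n\|v\|$ and $[w_n]_\sigma\le b_0b^n/(b-1)$. Put $\delta=d(s,s')$. The case $\delta\ge1$ is trivial. For $0<\delta<1$, let $n\ge0$ be the largest integer with $b^n\delta^\sigma\le c^n$. Then

$$|v(s)-v(s')|\le\|w_n-v\|+[w_n]_\sigma\delta^\sigma\le c^n\{\|v\|+b_0/(b-1)\}.$$

Since $(c/b)^{n+1}<\delta^\sigma$ and $c=(c/b)^{\beta/\sigma}$, we have $c^{n+1}<\delta^\beta$. □

**THEOREM 2.** *Suppose that A1, A2, A5 and A6 hold. There is a constant $C$, depending only on $M,K,L,\nu,\theta$, with the following properties.*

*(a) $[v_\alpha]_{\beta(H_1)}\le C$ for all $0<\alpha\le1$.*

*(b) If $\theta<1$, and either $\nu=1$ or $A$ has one element, then $[v_\alpha]_{\beta(H_0)}\le C$ for all $0<\alpha\le1$.*

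PROOF. Put $K'=\max(K,2M)$. By A6 and (8),

$$[T_\alpha u]_\sigma\le K'+L^\sigma[u]_\sigma,\qquad0<\sigma\le1. \tag{9}$$

(a) We apply Lemma 3 to $J$, choosing $\sigma$ so small that $\lambda L^\sigma<1$. Put

$$t=\theta^{1/3},\qquad x=\nu\log L,\qquad z=\min\Big(x,\frac{t^2}{1+t}\Big),\qquad\sigma=\frac zx,\qquad\lambda=e^{-t/\nu}.$$

Then $t-z\ge t/(1+t)$ and $\lambda L^\sigma=e^{-(t-z)/\nu}<1$. Solve (6) by successive approximation from $u=0$, and apply (9) at each step. In the limit we get

$$[Jw]_\sigma\le\frac{(1-\lambda)[w]_\sigma+K'}{1-\lambda L^\sigma}.$$

Since $(1-e^{-y})/y$ decreases for $y>0$,

$$\frac{1-\lambda}{1-\lambda L^\sigma}=\frac{1-e^{-t/\nu}}{1-e^{-(t-z)/\nu}}\le b:=\frac t{t-z}.$$

Because $T_\alpha v_\alpha-v_\alpha$ is constant, equation (6) with $w=v_\alpha$ is solved by $v_\alpha$ plus a constant. Lemma 2 therefore gives $\|Jw-v_\alpha\|\le c\|w-v_\alpha\|$, where $1/c=1+\theta/(e^t-1)$. By Lemma 3 and Theorem 1(b), $[v_\alpha]_\beta$ is bounded by a constant of the required kind, where

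$$\frac1\beta=\frac1\sigma+\frac{\log b}{\sigma\log(1/c)}.$$

It remains to show that $\beta\ge\beta(H_1)$. By the choice of $z$,

$$\frac1\sigma\le1+\frac{x(1+t)}{t^2}=1+\frac x\theta\,t(1+t),\qquad\frac{\log b}\sigma\le\frac{x}{t-z}\le\frac{x(1+t)}t.$$

Using $\log(1+y)\ge2y/(2+y)$ for $y\ge0$, and $e^t-1\le t+t^2$ for $0<t\le1$, we also find

$$\frac1{\log(1/c)}\le\frac{e^t-1}\theta+\frac12\le\frac{t(1+t+t^2)}\theta.$$

Together these give

$$\frac1\beta\le1+\frac x\theta(1+t)(1+2t+t^2)=1+H_1\log L.$$

(b) In both cases $\Phi=T_\alpha^\nu$ satisfies $\|\Phi u-\Phi u'\|\le(1-\theta)\|u-u'\|$. For one action this follows from (3). For $\nu=1$ we argue as in Theorem 3(a) of [11]: given $s\ne s'$, choose $f\in F$ with $f(s)=f_u(s)$ and $f(s')=f_{u'}(s')$, and combine (5) with (3). By (9), Lemma 3 applies with $\sigma=1$, $c=1-\theta$, $b=L^\nu$ and $b_0=\nu L^\nu K'$. It yields the exponent $\beta(H_0)$. □

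The exponent governs the effect of errors in the transition law, such as those caused by rounding the state. No recurrence condition is needed for the perturbed model.

**COROLLARY.** *Suppose that A1, A2, A5 and A6 hold, and let $f\in F$ attain the maximum in (1). Let $\tilde q$ be a Borel transition law with $W(\tilde q(\cdot|s,a),q(\cdot|s,a))\le\delta$ for all $s,a$, and let $\tilde g$ denote average returns under $\tilde q$. Then, for all $\pi$ and $s$,*

$$\tilde g(\pi,s)\le g+C\delta^{\beta(H_1)},\qquad\tilde g(f^{(\infty)},s)\ge g-C\delta^{\beta(H_1)}.$$

PROOF. By (8), replacing $q$ by $\tilde q$ changes the expression in braces in (1) by at most $C\delta^{\beta(H_1)}$. Sum the resulting inequalities along the perturbed process, take expectations, and use the boundedness of $v$. □

Polynomial error bounds for finite approximations were obtained under a one-step minorization by SALDI, YÜKSEL & LINDER [10].

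## 4. EXAMPLES LIMITING THE EXPONENT

All examples in this section have a compact state space, so they satisfy A3 of [11]. The first is an expanding map with restarts, of the type familiar from discounted models (cf. [8]). It completes the proof of (2).

**THEOREM 3.** *Let $\nu\ge1$, $0<\theta<1$ and $L>1$. There is a model with $S=[0,1]$ and one action, satisfying A1, A2, A5 and A6 with these parameters, in which $v$ is not Hölder continuous with any exponent above $\beta(H_0)$. In this model the Corollary also fails for every exponent above $\beta(H_0)$, whatever the constant.*

PROOF. Put $p=(1-\theta)^{1/\nu}$ and $b=L/p$, and define

$$r(s)=s,\qquad q(\cdot|s)=p\,\delta_{\min(bs,1)}+(1-p)\,\delta_0.$$

Then A1, A2 and A6 hold, since $pb=L$. Also $q^\nu(\{0\}|s)\ge1-p^\nu=\theta$, which gives A5. Equation (1) is solved by $g=0$ and

$$v(s)=\sum_{n\ge0}p^n\min(b^ns,1).$$

For $\delta=b^{-n}$ we get $v(\delta)-v(0)\ge p^n=\delta^{\beta(H_0)}$.

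Now let $\tilde q$ restart at the point $\delta$ instead of $0$. Its distance from $q$ is at most $\delta$. The same function $v$ solves the perturbed optimality equation, with average return $(1-p)v(\delta)\ge(1-p)\delta^{\beta(H_0)}$. □

By Theorems 2(b) and 3, the best exponent is exactly $\beta(H_0)$ for $\nu=1$ and for models with one action.

To go below this exponent we use a model whose states are sequences of signs. An action can pass information from one coordinate to the preceding one, but only at one position per step. The roughness of $v$ reflects information that moves along in this way, one position after another. A stationary policy does not know which position is due, and the next lemma shows that it must lose some of the information.

Let $Y_1,Y_2,\dots$ be independent fair signs. Let $C_2,C_3,\dots$ be disjoint events with $C_j\subset\{Y_j=1\}$. For an absolutely summable real sequence $x=(x_i)_{i\ge1}$, put

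$$Z_x=\sum_ix_iY_i,\qquad N(x)=\max\Big(\sum_ix_i^+,\ \sum_ix_i^-\Big),\qquad(Qx)_i=2E[Z_x1_{C_{i+1}}].$$

**LEMMA 4.** *We have $N(Qx)\le N(x)$ and $N(Q^6x)\le\frac{123}{124}N(x)$.*

PROOF. By homogeneity it suffices to take $N(x)\le1$ and prove the bounds $1$ and $123/124$. Write $Z_x=U-U'$, where $U=\sum x_i^+Y_i$ and $U'=\sum x_i^-Y_i$. These variables are independent, symmetric and bounded by 1. The events $C_j$ are disjoint and $2EZ_x^\pm=E|Z_x|$. Therefore

$$N(Qx)\le E|Z_x|=\tfrac12E\big(|U-U'|+|U+U'|\big)=E\max(|U|,|U'|)\le1. \tag{10}$$

This proves the first assertion.

Reversing all signs shows that $E[|Z_x|Y_j]=0$. Hence $E[Z_x^\pm1_{\{Y_j=1\}}]=(E|Z_x|\pm x_j)/4$. Together with $|Z_x|\le2$ and $C_j\subset\{Y_j=1\}$, this gives

$$|(Qx)_i|\le4\Pr(C_{i+1}),\qquad|(Qx)_i|\le\tfrac12(1+|x_{i+1}|). \tag{11}$$

By (10), these bounds also hold with $Q^nx$ in place of $x$.

Fix $i$, and put $t_n=|(Q^nx)_{i+5-n}|$ for $1\le n\le5$. The first bound in (11) gives

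$$t_1+\dots+t_5\le4\sum_{j=1}^5\Pr(C_{i+j})\le4.$$

The second gives $1-t_{n-1}\le2(1-t_n)$ for $2\le n\le5$. It follows that

$$1\le\sum_{n=1}^5(1-t_n)\le31(1-t_5).$$

So every entry of $Q^5x$ has absolute value at most $m=30/31$.

Nonnegative numbers that are each at most $m$ and have sum at most 1 can be split into two groups with sums at most $m$. This is trivial if their sum is at most $2/3$. Otherwise take as first group a single term that is at least $1/3$. If there is no such term, take the shortest initial segment with sum at least $1/3$.

Now form $U$ and $U'$ from $Q^5x$. By the splitting, $U$ is a sum of two independent symmetric variables bounded by $m$. Their product is nonpositive with probability at least $1/2$, and in that case $|U|\le m$. The same holds for $U'$, independently. Thus (10) gives $N(Q^6x)\le1-(1-m)/4=123/124$. □

**THEOREM 4.** *Let $\nu>2100$ and $L>1$. Then $H^*(\nu,\theta,L)>H_0$ for all $\theta<1$ sufficiently close to 1. The models which show this have an optimal stationary policy under which the states after time 0 are independent and identically distributed.*

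PROOF. Put

$$\eta=\{2(1-\theta)\}^{1/\nu},\qquad p=\frac{\eta}{1+\eta},\qquad b=\frac L\eta-1,$$

so that $\eta=p/(1-p)$. Take $\theta$ so close to 1 that $\eta\le1/4$ and $bp>1$.

*The model.* Let $S=A$ be the set of sequences $s=(s_1,s_2,\dots)$ with entries $\pm1$. Let $k(s,a)$ be the first index at which $s$ and $a$ differ, with $k(s,s)=\infty$. Give both spaces the metric $d(s,s')=b^{-k(s,s')}$, which makes them compact. Let $\psi$ be the law of a sequence of independent fair signs, and let $\psi_i(dy)=(1+2\eta y_i)\psi(dy)$. Define

$$q(\cdot|s,a)=\begin{cases}\psi_{k-1}&\text{if }2\le k=k(s,a)<\infty\text{ and }s_k=1,\\ \psi&\text{otherwise,}\end{cases}$$

$$v(s)=-\sum_{i\ge1}p^is_i,\qquad r(s,a)=v(a)-1_{\{s_1\ne a_1\}}.$$

*Verification of A1, A2 and A6.* The function $r$ is continuous, and it is Lipschitz in $s$ with $K=b$. The measures $\psi_i$ and $\psi$ can be coupled so that only coordinate $i$ differs, and does so with probability $\eta$. Hence $W(\psi_i,\psi)\le\eta b^{-i}$. This gives A2 at the points with $s=a$. Elsewhere $q$ is locally constant.

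Let $k(s,s')=j<\infty$. If $k(s,a)<j$, the laws $q(\cdot|s,a)$ and $q(\cdot|s',a)$ coincide. Otherwise one of $k(s,a)$, $k(s',a)$ equals $j$ and the other exceeds $j$. Comparing both laws with $\psi$, we find that their distance is at most

$$\eta(b^{1-j}+b^{-j})=L\,d(s,s').$$

*The optimality equation.* We claim that

$$r(s,a)+\int v(y)\,q(dy|s,a)\le v(s),$$

with equality for $a=s$. The equality holds because $\int v\,d\psi=0$. For $a\ne s$, put $k=k(s,a)$ and distinguish three cases.

- If $k=1$, then $v(a)-v(s)\le2\eta\le1$, which the penalty in $r$ offsets.
- If $k\ge2$ and $s_k=-1$, then $v(a)-v(s)\le-2p^k+2\eta p^k\le0$.
- If $k\ge2$ and $s_k=1$, then $v(a)-v(s)\le2p^k/(1-p)=-\int v\,d\psi_{k-1}$.

So $v$ solves (1) with $g=0$, and $f(s)=s$ attains the maximum. Under this policy each new state is drawn from $\psi$.

*Verification of A5.* Let $f\in F$ be arbitrary. We apply Lemma 4 to the coordinate variables on $(S,\psi)$ and the disjoint sets

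$$C_j=\{s:\ k(s,f(s))=j,\ s_j=1\},\qquad j\ge2.$$

If a probability measure $\mu$ has $\psi$-density $1+Z_x$, then $\mu P_f$ has density $1+Z_{x'}$, where

$$x_i'=2\eta\,\mu(C_{i+1})=2\eta\,\psi(C_{i+1})+\eta\,(Qx)_i. \tag{12}$$

For each $s$, the law $q_f^1(\cdot|s)$ has density $1+Z_x$ for some $x$ with $N(x)\le2\eta$. Put $\phi_f=\psi P_f^{\nu-1}$. By (12), the signed measure $q_f^\nu(\cdot|s)-\phi_f$ has density $\eta^{\nu-1}Z_{Q^{\nu-1}x}$.

We have $\nu-1\ge6\cdot350$ and $(123/124)^{350}\le e^{-350/124}<1/16$. By Lemma 4, this density is therefore bounded in absolute value by

$$2\eta^{\nu-1}N(Q^{\nu-1}x)\le\eta^\nu/4.$$

The measure $\phi_f$ is a mixture of $\psi$ and the $\psi_i$, so its density is at least $1-2\eta\ge1/2$. It follows that

$$q_f^\nu(\cdot|s)\ge(1-\eta^\nu/2)\,\phi_f=\theta\phi_f\qquad\text{for all }s.$$

Thus A5 holds. By Theorem 1(a), $v$ is the relative value function up to a constant.

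*The exponent.* Changing only coordinate $i$ moves the state by $b^{-i}$ and changes $v$ by $2p^i$. So $v$ has no Hölder exponent above $\log(1/p)/\log b$. This number equals $\beta(H)$, where

$$\frac1H=\frac{\log L}{\log(bp)}\,\log\frac1p,\qquad bp=L-(L+1)p.$$

Hence $H^*\ge H$. As $\theta\to1$ we have $p\to0$, and

$$\frac1H=(1+O(p))\log\frac1p=\log\frac1\eta+o(1),\qquad\text{whereas}\qquad\frac1{H_0}=\log\frac1\eta+\frac{\log2}\nu.$$

So $H>H_0$ for $\theta$ close enough to 1. □

The gap in Theorem 4 is small, and we have not tried to reduce the number 2100. We do not know whether $H^*/H_0$ is bounded over all values of the parameters.

In this example the optimal policy reaches equilibrium in one step, and the roughness of $v$ is sustained by actions that it does not use. Our last result shows that no modulus of continuity can be guaranteed if the Doeblin condition is imposed only on the policy that attains the maximum in (1).

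**THEOREM 5.** *Let $\omega$ be a continuous, increasing, concave function on $[0,1]$ with $\omega(0)=0$. There is a model with $S=A=[0,1]$, satisfying A1, A2 and A6 with $K=1$ and every $L>1$, in which $-\omega$ is, up to a constant, the only continuous solution of (1). The maximizing $f\in F$ is unique, and $q_f^1(\cdot|s)=\delta_0$ for all $s$.*

PROOF. Take $q(\cdot|s,a)=\delta_{|s-a|}$ and $r(s,a)=-\omega(a)-|s-a|$. Since $\omega(s)\le\omega(a)+\omega(|s-a|)$, equation (1) holds with $g=0$ and $v=-\omega$, and $a=s$ is the only maximizer.

Let $w$ be another continuous solution. Its constant is the optimal average return, which is $0$. The choice $a=s$ gives $w(s)\ge v(s)+w(0)$. Along a path $(X_t,a_t)$ from $s$ that attains the maximum for $w$,

$$w(s)-w(X_n)=\sum_{t<n}r(X_t,a_t)\le v(s)-v(X_n).$$

The left side is bounded and $r(X_t,a_t)\le-X_{t+1}$, so $X_n\to0$. Letting $n\to\infty$ gives $w(s)\le v(s)+w(0)$. □
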